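\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title{On raw moments of the binomial distribution\\ in the whole parameter range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ follow the binomial distribution $\mathrm{B}(n,p)$. For fixed $p$ and $n/k \to \beta > 0$, the raw moment $\E(R^k)$ is known to be $k^k(\Psi+o(1))^k$ with an explicit $\Psi$. We determine $\E(R^k)$ up to an absolute constant factor for all $n$, all $p \in (0,1)$ and all real $k \ge 1$, by a formula that holds for every nonconstant sum of independent Bernoulli variables. For the binomial distribution we also give asymptotic equivalents in four regimes which, up to subsequences, cover every behaviour of $n$ and $p$ as $k \to \infty$. Finally, with $\Psi$ taken at $\beta = n/k$, we find the best bounds for $\E(R^k)/(k\Psi)^k$ that depend on $p$ alone, and we decide exactly how small $p$ may be for the known asymptotic formulas to hold uniformly in $n$.
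\end{abstract}

\section{Introduction}

Colour each of $n$ balls red with probability $p \in (0,1)$, independently, and let $R$ count the red ones. The chance that $k$ draws with replacement all come up red is $\E(R^k)/n^k$, as Ahle \cite{ahle} observes. It is also $\E(p^S)$, where $S$ is the number of different balls drawn \cite{leppala}. Since $1 \le S \le k$, we get the simple bounds $(np)^k \le \E(R^k) \le n^k p$, which are exponentially far apart. The general inequality of Lata{\l}a \cite{latala} narrows the gap to a factor $C^k$. Ahle starts from
\begin{equation} \label{chernoff}
\E(R^k) \le \Big(\frac{k}{et}\Big)^{\!k} M(t)\,, \qquad M(t) = \E(e^{tR})\,, \quad t > 0\,,
\end{equation}
and deduces $\E(R^k) \le \big(k/\log(1+k/(np))\big)^k$, which is accurate when $k$ is small in comparison with $\sqrt{np}$.

For fixed $p$ and $n/k \to \beta > 0$, Lepp\"al\"a \cite[Theorem 1]{leppala} proves that $\E(R^k) = k^k(\Psi + o(1))^k$, where\footnote{Formula (4) of \cite{leppala} omits a factor $p^\tau/e$ that is present in the proof. Once it is restored, the relations $\tau = (1-e^{-\chi})/\chi$ and $pe^\chi\chi(\beta-\tau) = 1$ from that proof reduce the formula to \eqref{psi}.}
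\begin{equation} \label{psi}
\Psi = \frac{(1-p+pe^\chi)^\beta}{e\chi}\,, \qquad \chi = \frac1\beta + w\,, \qquad w = W_0\Big(\frac{e^{-1/\beta}(1-p)}{\beta p}\Big)\,,
\end{equation}
and $W_0$ is the principal branch of the Lambert function. That paper gives no speed of convergence and does not cover $n/k \to 0$. The sharpest earlier result we know of is due to Kabluchko, Marynych and Pitters \cite[Theorem 2.3]{kmp}, who study the generating function of $S$. In our notation it says that
\begin{equation} \label{kmp}
\E(R^k) = \frac{k^k\Psi^k}{\sqrt{1+w}}\Big(1 + O\Big(\frac1k\Big)\Big)
\end{equation}
for integers $k$, when $\beta = n/k$ is fixed and $p$ stays away from zero. For the Poisson and compound Poisson distributions, related asymptotes have been obtained by Paris \cite{paris} with saddle points and by Khorunzhiy \cite{kh1, kh2} with local limit theorems.

In this paper we put no restriction on $n$ or $p$, allow every real $k \ge 1$, and let each ball have its own probability of being red. Neither of the two asymptotes above survives in this generality. When $p$ is very small, only a few values of $R$ contribute to the moment, and the answer depends on the position of $k/\chi$ relative to the integers.

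To state the results, let $R$ be any nonconstant sum of finitely many independent variables with values in $[0,1]$. The function $tM'(t)/M(t)$ increases strictly from $0$ to $\infty$, so it equals $k$ at a unique point $\chi > 0$. This point minimizes the bound \eqref{chernoff}. We write
\begin{gather*}
U = \Big(\frac{k}{e\chi}\Big)^{\!k} M(\chi)\,, \qquad m = \frac k\chi\,, \qquad \sigma^2 = (\log M)''(\chi)\,, \\
s = \frac{m}{\sqrt k}\,, \qquad w = \frac{\sigma^2}{s^2}\,, \qquad V = \sigma^2 + s^2\,,
\end{gather*}
and $\Li_{-k}(x) = \sum_{j \ge 1} j^k x^j$ for the polylogarithm.

\begin{theorem} \label{main}
There is an absolute constant $C$ such that the following holds for every real $k \ge 1$ and every nonconstant sum $R$ of finitely many independent variables with values in $[0,1]$.
\begin{enumerate}
\item[(i)] We have $e^{-w}\,U \le \E(R^k) \le U$.
\item[(ii)] We have
\[
\E(R^k) = \frac{U}{\sqrt{1+w}}\,(1+\eta)\,, \qquad |\eta| \le C\min\{1,w\}\Big(\frac1k + \frac1{s^2}\Big)\,.
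\]
\item[(iii)] If the summands take only the values $0$ and $1$, then
\[
\E(R^k) = \frac{\min\{1,m\}\,M(\chi)\Li_{-k}(e^{-\chi})}{\sqrt{1+2\pi V}}\,e^{\varepsilon}\,, \qquad |\varepsilon| \le C\Big(\frac1k + \frac1{1+V}\Big)\,.
\]
\end{enumerate}
\end{theorem}

Thus the formula in (iii) is always correct up to an absolute factor, and it is asymptotically exact when $k$ and $V$ tend to infinity. Both terms in its error bound have the right order, as we check at the end of the paper. The proof is effective, but we have not computed a numerical value for $C$.

For the binomial distribution, $\chi$ and $w$ are given by \eqref{psi} with $\beta = n/k$, and
\begin{equation} \label{binomial}
U = k^k\Psi^k\,, \qquad \sigma^2 = m(1-m/n)\,.
\end{equation}
Here we can find the asymptote even when $V$ stays bounded. Every sequence of parameters with $k \to \infty$ has a subsequence of one of the four kinds below.

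\begin{theorem} \label{regimes}
Let $R$ follow $\mathrm{B}(n,p)$, put $\beta = n/k$, and let $k \to \infty$ while $n \ge 1$ and $p \in (0,1)$ vary arbitrarily.
\begin{enumerate}
\item[(a)] If $s \to \infty$, then $\E(R^k) \sim k^k\Psi^k/\sqrt{1+w}$.
\item[(b)] If $s \to s_0 \in (0,\infty)$ and $\sigma \to \infty$, then
\[
\E(R^k) \sim \frac{k^k\Psi^k}{\sqrt{2\pi}\,\sigma}\sum_{j \in \Z} e^{-(j-m)^2/(2s_0^2)}\,.
\]
\item[(c)] If $s \to s_0 \in (0,\infty)$ and $\sigma^2 \to \lambda \in [0,\infty)$, then
\[
\E(R^k) \sim k^k\Psi^k\sum_{j \ge 0}\frac{e^{-\lambda}\lambda^j}{j!}\,e^{-(j-\lambda)^2/(2s_0^2)}\,.
\]
\item[(d)] If $s \to 0$, then at most two terms matter:
\[
\E(R^k) \sim \sum_{|j-m|<1}\binom nj p^j(1-p)^{n-j}j^k\,.
\]
\end{enumerate}
\end{theorem}

The last result makes the theorem of Lepp\"al\"a effective with the best constants, and locates the exact point where that theorem and the asymptote \eqref{kmp} break down.

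\begin{theorem} \label{sharp}
Let $R$ follow $\mathrm{B}(n,p)$ with $n \ge 1$ and $p \in (0,1)$, let $k \ge 1$ be real, and put $\beta = n/k$ and $\rho = \E(R^k)/(k\Psi)^k$.
\begin{enumerate}
\item[(a)] We have
\[
\exp\Big(-W_0\Big(\frac{1-p}{ep}\Big)\Big) \le \rho \le 1\,.
\]
For each $p$ these bounds are the infimum and the supremum of $\rho$ over $n$ and $k$. The lower bound is at least $p$.
\item[(b)] With an absolute constant $C$, we have $\big|\rho\sqrt{1+w} - 1\big| \le C\log^2(e/p)/k$.
\item[(c)] Let $p_1, p_2, \ldots \in (0,1)$, and let $k \to \infty$ through the integers. Then $\rho^{1/k} \to 1$ uniformly in $n \ge 1$ and $p \in [p_k,1)$ if and only if $\log(1/p_k) = o(k)$. Likewise, $\rho\sqrt{1+w} \to 1$ uniformly in this range if and only if $\log(1/p_k) = o(\sqrt k)$.
\end{enumerate}
\end{theorem}

\section{Proof of the uniform estimates}

We use the exponential change of measure familiar from large deviations \cite{br}; no Stirling numbers are needed. Define the law of $Y$ by $\E f(Y) = \E(f(R)e^{\chi R})/M(\chi)$. Then $Y$ is again a sum of independent variables in $[0,1]$, and these are Bernoulli variables if the summands of $R$ are. It has mean $m$ and variance $\sigma^2$. The variance of each summand is at most its mean, so
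\begin{equation} \label{basic}
\sigma^2 \le m\,, \qquad w = \frac{\chi\sigma^2}{m} \le \chi = \frac{\sqrt k}{s}\,.
\end{equation}
Put $g(x) = (x/m)^k e^{k-\chi x}$ for $x > 0$ and $g(x) = 0$ for $x \le 0$. This function increases up to $g(m) = 1$ and decreases afterwards. We have
\begin{equation} \label{tilt}
\rho := \frac{\E(R^k)}{U} = \E g(Y)\,, \qquad G := \sum_{j \in \Z} g(j) = \frac{M(\chi)\Li_{-k}(e^{-\chi})}{U}\,.
\end{equation}
So we are averaging a bump of width about $s$ against a distribution of width $\sigma$, and either width may be small in comparison with the spacing of the integers.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and the constants implied by $O$ and $\asymp$ are absolute. We shall twice use the elementary fact that $z = e^{x+u+iv}$, with $x,u,v$ real, satisfies
\begin{equation} \label{elementary}
|\re z - e^x| \le (|u|+v^2)\max\{|z|,e^x\}\,, \qquad |\im z| \le |v||z|\,.
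\end{equation}

The first lemma concerns $\phi(\theta) = \E e^{i\theta(Y-m)}$. Its estimates are of a classical kind \cite{petrov}, and the argument for \eqref{window} comes from the theory of concentration functions \cite{esseen}. We include the proof because we need the constants to be absolute even for small $\sigma$.

\begin{lemma} \label{charfun}
For all real $\theta$ and $a$,
\begin{equation} \label{window}
\big|\phi(\theta) - e^{-\sigma^2\theta^2/2}\big| \le \sigma^2\theta^2\,, \qquad \int_a^{a+\pi}|\phi| \le \frac C\sigma\,.
\end{equation}
For $|\theta| \le \pi$,
\begin{equation} \label{reim}
\big|\re\phi(\theta) - e^{-\sigma^2\theta^2/2}\big| \le C\sigma^2\theta^4e^{-c\sigma^2\theta^2}, \qquad |\im\phi(\theta)| \le C\sigma^2|\theta|^3e^{-c\sigma^2\theta^2}.
\end{equation}
If $\sigma \ge 1$ and $F \in C^2[-\pi,\pi]$ satisfies $|F|,|F'|,|F''| \le L$, then
\begin{equation} \label{delta}
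\int_{-\pi}^{\pi}\phi(\theta)F(\theta)\,d\theta = \frac{\sqrt{2\pi}}{\sigma}F(0) + O\Big(\frac{L}{\sigma^3}\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Both $\phi(\theta)$ and $e^{-\sigma^2\theta^2/2}$ are within $\sigma^2\theta^2/2$ of $1$, which gives the first inequality. Let $Y_j$ be the summands of $Y$, let $\sigma_j^2 \le 1/4$ be their variances, and let $\phi_j$ be the characteristic function of $Y_j - \E Y_j$. With an independent copy $Y_j'$ of $Y_j$, for $|\theta| \le \pi$ we have
\[
1 - |\phi_j(\theta)|^2 = \E\big(1 - \cos\theta(Y_j - Y_j')\big) \ge 4\sigma_j^2\theta^2/\pi^2\,.
\]
Put $\Phi = \exp\big(-\frac12\sum_j(1-|\phi_j|^2)\big)$. Then $|\phi| \le \Phi$ everywhere, and $\Phi(\theta) \le e^{-c\sigma^2\theta^2}$ for $|\theta| \le \pi$. Moreover, $\Phi$ is the characteristic function of a compound Poisson variable $Z$. The triangle $T(\theta) = \max\{0, 1-|\theta|/\pi\}$ has a nonnegative Fourier transform $\widehat T(x) = \int T(\theta)e^{ix\theta}d\theta$, so for every real $b$
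\[
\int T(\theta-b)\Phi(\theta)\,d\theta = \E\big(e^{ibZ}\widehat T(Z)\big) \le \E\widehat T(Z) = \int T\Phi \le \frac C\sigma\,.
\]
As $T \ge 1/2$ on $[-\pi/2,\pi/2]$, this completes \eqref{window}.

Let $|\theta| \le 1$. Then $|\phi_j - 1| \le \sigma_j^2\theta^2/2 \le 1/8$, and Taylor's formula gives
\[
\log\phi_j(\theta) = -\sigma_j^2\theta^2/2 - i\kappa_j\theta^3/6 + O(\sigma_j^2\theta^4)\,,
\]
where the third central moment $\kappa_j$ satisfies $|\kappa_j| \le \sigma_j^2$. Hence $\phi(\theta) = \exp(-\sigma^2\theta^2/2 + u + iv)$ with real $u = O(\sigma^2\theta^4)$ and $v = O(\sigma^2|\theta|^3)$. Now \eqref{elementary} gives \eqref{reim}, the extra factor $\sigma^2\theta^2$ in $v^2$ being absorbed by the exponential. For $1 \le |\theta| \le \pi$, the bounds \eqref{reim} follow from $|\phi| \le e^{-c\sigma^2\theta^2}$ if $\sigma \ge 1$, and from \eqref{window} if $\sigma \le 1$.

Finally, write $F(\theta) = F(0) + F'(0)\theta + O(L\theta^2)$. The real part of $\phi$ is even and the imaginary part is odd. The bounds just proved therefore give
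\[
\int_{-\pi}^\pi\phi = \frac{\sqrt{2\pi}}\sigma + O(\sigma^{-3})\,, \quad \int_{-\pi}^\pi\theta\phi = O(\sigma^{-3})\,, \quad \int_{-\pi}^\pi\theta^2|\phi| = O(\sigma^{-3})\,,
\]
and \eqref{delta} follows.
\end{proof}

Next we need the corresponding facts about the bump. Euler's integral for the gamma function gives its Fourier transform,
\begin{equation} \label{gamma}
\gamma(y) := \frac1{\sqrt{2\pi}}\int g(m+su)e^{-iyu}\,du = \gamma(0)\,e^{iy\sqrt k}\Big(1+\frac{iy}{\sqrt k}\Big)^{-k-1},
\end{equation}
where $\gamma(0) = \Gamma(k+1)e^k/(\sqrt{2\pi k}\,k^k)$ lies between $1$ and $e^{1/(12k)}$ by Stirling's formula. We write $\omega(y) = (1+y^2)^{-4}$ and $r = \exp\big(-1/(2s^2+2s)\big)$.

\begin{lemma} \label{bump}
\begin{enumerate}
\item[(a)] If $k \ge 14$, then $|\gamma|+|\gamma'|+|\gamma''| \le C\omega$, and for all real $y$
\[
\big|\re\gamma(y) - e^{-y^2/2}\big| \le \frac{C\omega(y)}{k}\,, \qquad |\im\gamma(y)| \le \frac{C|y|\omega(y)}{\sqrt k}\,.
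\]
\item[(b)] We have $|G - \sqrt{2\pi}\,s\gamma(0)| \le 1$. In particular $s \le G \le 4s$ when $s \ge 1$.
\item[(c)] For integers $l \ge 0$, we have $g(\lceil m\rceil + l) \le r^l g(\lceil m\rceil)$ and $g(\lfloor m\rfloor - l) \le r^l g(\lfloor m\rfloor)$.
\item[(d)] If $j_*$ maximizes $g$ over the integers, then $1 - |j_*-m| \ge \frac25\min\{1,m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{gamma}, $\gamma(y)/\gamma(0) = \exp(-y^2/2+u+iv)$, where for all real $y$
\begin{align*}
u &= \frac{y^2}2 - \frac{k+1}2\log\Big(1+\frac{y^2}k\Big) = O\Big(\frac{y^2+y^4}{k}\Big)\,, \\
v &= y\sqrt k - (k+1)\arctan\frac y{\sqrt k} = O\Big(\frac{|y|+|y|^3}{\sqrt k}\Big)\,.
\end{align*}
Since $(1+y^2/k)^{k/2}$ increases with $k$, both $|\gamma(y)|/\gamma(0)$ and $e^{-y^2/2}$ are at most $(1+y^2/14)^{-7}$. The two displayed claims now follow from \eqref{elementary} and $\gamma(0) = 1+O(1/k)$. The logarithmic derivative
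\[
\frac{\gamma'(y)}{\gamma(y)} = -\frac{y+i/\sqrt k}{1+iy/\sqrt k}
\]
has modulus at most $1+|y|$, and its derivative has modulus at most $2$. This gives the bounds for $\gamma'$ and $\gamma''$.

(b) By Euler's summation formula, $|G - \int g| \le \frac12\int|g'| = 1$. Also $\int g = \sqrt{2\pi}\,s\gamma(0)$ lies between $2s$ and $3s$.

(c) The function $-(\log g)'(x) = k(x-m)/(xm)$ is increasing for $x > 0$. Thus for $j \ge m$
\[
\log\frac{g(j)}{g(j+1)} \ge \int_m^{m+1}\frac{k(x-m)}{xm}\,dx \ge \frac{k}{2m(m+1)} \ge \frac1{2s^2+2s}\,.
\]
In the same way $\log(g(j)/g(j-1)) \ge k/(2m^2) = 1/(2s^2)$ for $2 \le j \le m$, while $g(j) = 0$ for $j \le 0$.

(d) If $m < 1$ then $j_* = 1$, and if $m$ is an integer then $j_* = m$. Otherwise $j < m < j+1$ for an integer $j \ge 1$, and $j_* \in \{j,j+1\}$. The difference $g(j+1)-g(j)$ has the sign of $m - 1/\log(1+1/j)$. The logarithmic mean $1/\log(1+1/j)$ lies between $\sqrt{j(j+1)} \ge j+2/5$ and $j+1/2$. Hence $|j_*-m| \le 3/5$.
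\end{proof}

When $\sigma$ is bounded, normal approximation gives no lower bound for the point probabilities of $Y$. The following lemma takes its place.

\begin{lemma} \label{atom}
If $Y$ is a sum of independent Bernoulli variables and $j$ is an integer with $\delta = 1-|j-m| > 0$, then $\Prob(Y=j) \ge \frac14\delta e^{-7\sigma^2}$.
\end{lemma}

\begin{proof}
By complementing the summands whose mean exceeds $1/2$, write $Y = j_0 + A - A'$. Here $j_0$ is an integer, and $A$ and $A'$ are independent sums of independent Bernoulli variables with parameters at most $1/2$. Their means satisfy $a + a' \le 2\sigma^2$. Put $d = j-j_0$. By the symmetry between $A$ and $A'$ we may assume $d \ge 0$, and then $a \ge a-a' \ge d-1+\delta$.

Let $e_d$ be the $d$th elementary symmetric function of the parameters of $A$. We have $e_0 = 1$, and $e_1 = a \ge \delta$ if $d = 1$. If $d \ge 2$, summing over $d$ distinct indices one at a time gives
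\[
d!\,e_d \ge \prod_{l=0}^{d-1}\Big(a-\frac l2\Big) \ge \Big(\frac{d-1}2\Big)^{d} \ge \Big(\frac d4\Big)^{d}.
\]
In every case $e_d \ge \delta4^{-d}$, and $d \le a+1 \le 2\sigma^2+1$. As $1-q \ge e^{-2q}$ for $0 \le q \le 1/2$,
\[
\Prob(Y=j) \ge \Prob(A=d)\,\Prob(A'=0) \ge e_d\,e^{-2(a+a')} \ge \tfrac14\delta\,16^{-\sigma^2}e^{-4\sigma^2}\,,
\]
which is enough because $16 < e^3$.
\end{proof}

We now turn to Theorem \ref{main}. Part (i) is Jensen's inequality after size biasing. For the other two parts we write $\rho$ as a Fourier integral. The frequencies near zero produce the factor $1/\sqrt{1+w}$. In (ii) the remaining frequencies are an error term, whereas in (iii) they add up to the polylogarithm.

\begin{proof}[Proof of Theorem \ref{main}.]
\emph{Part (i).} The bound $\rho \le 1$ follows from $g \le 1$. Let $Y^* > 0$ have the size-biased law $x\,\Prob(Y \in dx)/m$. Then $\E Y^* = m+\sigma^2/m$, and $\E\log(Y^*/m) = \E\big((Y/m)\log(Y/m)\big) \ge 0$ because $x\log x$ is convex. Since $k \ge 1$, Jensen's inequality and \eqref{basic} give
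\[
\rho = \E\Big(\Big(\frac{Y^*}m\Big)^{k-1}e^{k-\chi Y^*}\Big) \ge \exp\Big((k-1)\E\log\frac{Y^*}m - \frac{\chi\sigma^2}m\Big) \ge e^{-w}\,.
\]

\emph{Part (ii).} Here $\eta = \rho\sqrt{1+w}-1$. If $w \le 1$, part (i) gives $|\eta| \le w$. If $w \ge 1$, it gives $|\eta| \le \sqrt{1+w} \le 1+\chi^2$ by \eqref{basic}. Since $1/k+1/s^2 = (1+\chi^2)/k$, this settles the case $k < 14$.

Let $k \ge 14$. Fourier inversion in \eqref{gamma} gives
\[
\rho = \frac1{\sqrt{2\pi}}\int\gamma(y)\phi(y/s)\,dy\,, \qquad \frac1{\sqrt{2\pi}}\int\gamma(y)\,dy = g(m) = 1\,.
\]
With $D(y) = \phi(y/s) - e^{-wy^2/2}$ we thus have
\[
\sqrt{2\pi}\,\Big(\rho - \frac1{\sqrt{1+w}}\Big) = I_1+I_2+I_3\,,
\]
where
\[
I_1 = \int\big(\gamma(y)-e^{-y^2/2}\big)e^{-wy^2/2}\,dy\,, \qquad I_2 = \int_{|y|\le\pi s}\gamma D\,, \qquad I_3 = \int_{|y|>\pi s}\gamma D\,.
\]
The substitution $y \mapsto -y$ conjugates each integrand, so only the real parts count.

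Lemma \ref{bump}(a) gives $|I_1| \le C/(k\sqrt w)$. Since $\gamma(y)-e^{-y^2/2}$ has integral zero, we may replace $e^{-wy^2/2}$ by $e^{-wy^2/2}-1$ in $I_1$, and so also $|I_1| \le Cw/k$. For $|y| \le \pi s$, Lemma \ref{bump}(a) and \eqref{reim} give
\[
|\re(\gamma D)| \le |\gamma||\re D| + |\im\gamma||\im D| \le C\Big(\frac1{s^2}+\frac1{s\sqrt k}\Big)wy^4\omega(y)e^{-cwy^2}\,.
\]
Hence $|I_2| \le Cw(1+w)^{-5/2}(s^{-2}+k^{-1})$. Recalling that $V = (1+w)s^2$, we arrive at
\begin{equation} \label{central}
\rho\sqrt{1+w} = 1 + J + O\Big(\min\{1,w\}\Big(\frac1k+\frac1V\Big)\Big)\,, \qquad J = \sqrt{\frac{1+w}{2\pi}}\;I_3\,.
\end{equation}
For $|y| > \pi s$, the first inequality in \eqref{window} gives $|D| \le wy^2 \le wy^4/s^2$, so $|I_3| \le Cw/s^2$. By the second inequality, the integral of $|D|$ over any interval of length $\pi s$ is at most $Cs/\sigma = C/\sqrt w$. So we also have
\[
|I_3| \le \frac C{\sqrt w}\sum_{l\ge1}\omega(\pi ls) \le \frac{C}{s^2\sqrt w}\,.
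\]
Together these bounds give
\begin{equation} \label{tail}
|J| \le C\min\{1,w\}/s^2\,,
\end{equation}
and (ii) follows from \eqref{central} and $V \ge s^2$.

\emph{Part (iii).} Now $Y$ is integer valued. Put
\[
Q = \frac\rho G = \sum_{j\ge1}\Prob(Y=j)\frac{g(j)}G\,.
\]
By \eqref{tilt}, $e^\varepsilon = Q\sqrt{1+2\pi V}/\min\{1,m\}$. We first show that
\begin{equation} \label{local}
Q\sqrt{2\pi V} = 1 + O\Big(\frac1k+\frac1V\Big) \qquad \text{when } k \ge 14 \text{ and } V \ge 2\,.
\end{equation}

Suppose that $s \le 1$, so that $\sigma^2 \ge V-1 \ge 1$. By \eqref{delta},
\[
\Prob(Y=j) = \frac1{2\pi}\int_{-\pi}^\pi\phi(\theta)e^{i\theta(m-j)}\,d\theta = \frac1{\sqrt{2\pi}\,\sigma} + O\Big(\frac{1+(j-m)^2}{\sigma^3}\Big)\,.
\]
As $r \le e^{-1/4}$, Lemma \ref{bump}(c) gives $\sum_j(j-m)^2g(j) \le CG$. Hence $Q\sqrt{2\pi}\,\sigma = 1+O(\sigma^{-2})$, which implies \eqref{local}.

Suppose that $s \ge 1$. The function $g$ is continuous and decays exponentially, and $|\gamma| \le C\omega$. So Poisson summation applies and gives
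\begin{equation} \label{poisson}
\frac G{\sqrt{2\pi}\,s} = \gamma(0) + H\,, \qquad H = \sum_{l\ne0}e^{-2\pi ilm}\gamma(2\pi ls) = O(s^{-8})\,.
\end{equation}
We claim that $J = H + O(1/V)$. If $w \le 1$, then $V \le 2s^2$, and both $J$ and $H$ are $O(1/V)$ by \eqref{tail} and \eqref{poisson}. If $w \ge 1$, then $\sigma \ge s \ge 1$ and $V \le 2\sigma^2$. For $l \ne 0$ put $F_l(\theta) = \gamma(s(\theta+2\pi l))$. By Lemma \ref{bump}(a), this function and its first two derivatives are $O(s^2(sl)^{-8}) = O(l^{-8})$ on $[-\pi,\pi]$. Using $\phi(\theta+2\pi l) = e^{-2\pi ilm}\phi(\theta)$ and then \eqref{delta}, we get
\[
\int_{|y|>\pi s}\gamma(y)\phi(y/s)\,dy = s\sum_{l\ne0}e^{-2\pi ilm}\int_{-\pi}^\pi\phi F_l = \frac{\sqrt{2\pi}\,H + O(\sigma^{-2})}{\sqrt w}\,.
\]
The rest of $I_3$ is at most
\[
C\int_{|y|>\pi s}e^{-wy^2/2}\,dy = \frac C{\sqrt w}\int_{|x|>\pi\sigma}e^{-x^2/2}\,dx = \frac{O(\sigma^{-2})}{\sqrt w}
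\]
in absolute value. Therefore $J = \sqrt{1+1/w}\,(H+O(\sigma^{-2}))$. Since $H/w = Hs^2/\sigma^2 = O(\sigma^{-2})$, the claim follows. Now \eqref{central} and \eqref{poisson} give
\[
\rho\sqrt{1+w} = \frac G{\sqrt{2\pi}\,s} + O\Big(\frac1k+\frac1V\Big)\,.
\]
The first term on the right is at least $1/\sqrt{2\pi}$ by Lemma \ref{bump}(b). Dividing by it completes the proof of \eqref{local}.

Fix an absolute constant $K \ge 14$ so large that the error in \eqref{local} is at most $1/2$ when $k,V \ge K$. In this range $m \ge 1$, because $V \le m+m^2$, and (iii) follows by taking logarithms. In the remaining range $\min\{k,V\} < K$, the quantity $1/k+1/(1+V)$ is bounded from below, so it is enough to prove
\begin{equation} \label{order}
Q \asymp \frac{\min\{1,m\}}{\sqrt{1+V}}\,.
\end{equation}
If $s \ge 1$, then $m \ge 1$, and $w \le \min\{V,\sqrt k\} \le K$ by \eqref{basic}. Hence $\rho \asymp 1$ by part (i), and $G \asymp s \asymp \sqrt{1+V}$ by Lemma \ref{bump}(b). This gives \eqref{order}.

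If $s \le 1$, then $m \le \sqrt k$, so $\sigma^2 \le \min\{V,m\} \le K$ and $V \le K+1$. On the one hand, $Q \le \Prob(Y\ge1) \le \min\{1,m\}$. On the other hand, $G \le Cg(j_*)$ by Lemma \ref{bump}(c), so Lemma \ref{bump}(d) and Lemma \ref{atom} give
\[
Q \ge \Prob(Y=j_*)\frac{g(j_*)}G \ge c\min\{1,m\}\,.
\]
Thus \eqref{order} holds in this case too.
\end{proof}

\section{Proof of the binomial asymptotes}

Let $R$ follow $\mathrm{B}(n,p)$ and put $\beta = n/k$. Then $Y$ follows $\mathrm{B}(n,q)$ with $q = pe^\chi/(1-p+pe^\chi)$. The equation $\chi nq = k$ says that $\chi q = 1/\beta$, so $w = \chi(1-q) = \chi-1/\beta$. Consequently
\[
\beta w = \frac{1-q}q = \frac{1-p}p\,e^{-w-1/\beta}\,,
\]
which confirms that $\chi$ and $w$ are given by \eqref{psi}. The identities \eqref{binomial} are then immediate, and $\rho$ has the same meaning in \eqref{tilt} as in Theorem \ref{sharp}.

\begin{proof}[Proof of Theorem \ref{regimes}.]
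Case (a) follows from Theorem \ref{main}(ii). In cases (b) and (c) we have $m = s\sqrt k \to \infty$, and so
\begin{equation} \label{gauss}
g(m+u) = \exp\Big(k\log\Big(1+\frac um\Big) - \frac{ku}m\Big) \to e^{-u^2/(2s_0^2)}
\end{equation}
uniformly for bounded $u$.

In case (b), Theorem \ref{main}(iii) gives $\rho \sim G/(\sqrt{2\pi}\,\sigma)$. The number $r$ stays away from $1$, so Lemma \ref{bump}(c) controls the tails of $G$ uniformly, and \eqref{gauss} gives $G = \sum_je^{-(j-m)^2/(2s_0^2)} + o(1)$. The sum is at least $e^{-1/(8s_0^2)}$, and (b) follows.

In case (c), $1-q = \sigma^2/m \to 0$ and $n-m = n(1-q) = \sigma^2/q \to \lambda$. Thus $n-Y$ converges in distribution to a Poisson variable $N$ with mean $\lambda$, and $Y-m$ converges in distribution to $\lambda-N$. From \eqref{gauss} and $0 \le g \le 1$ we get $\rho \to \E e^{-(N-\lambda)^2/(2s_0^2)}$, which is (c).

In case (d) we may assume $s \le 1$. For $j \ge 1$, Markov's inequality and Fourier inversion with \eqref{window} give $\Prob(Y=j) \le \min\{1,m,C/\sigma\}$. Since $\sigma \ge 1$ implies $m \ge 1$, this is at most $C\min\{1,m\}/\sqrt{1+V}$, and hence at most $C\rho/G$ by Theorem \ref{main}(iii). Lemma \ref{bump}(c) now gives
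\[
\sum_{|j-m|\ge1}\Prob(Y=j)g(j) \le \frac{C\rho}{G}\cdot\frac{2r\,g(j_*)}{1-r} \le Cr\rho\,.
\]
As $r \to 0$ and $U\,\Prob(Y=j)g(j) = \Prob(R=j)j^k$, this proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}.]
Put $x = 1/\beta$ and $\Lambda = \log(1/p)$, so that $\chi = x+w$ and $we^w = xe^{-x}(1-p)/p$.

(a) Since $xe^{-x} \le 1/e$ and $(1-p)/p \le \Lambda e^\Lambda$, we have $w \le W_0((1-p)/(ep)) \le \Lambda$. The inequalities therefore follow from Theorem \ref{main}(i). If $n = k = 1$, then $x = 1$ and $\rho = mg(1) = e^{1-\chi} = e^{-w}$, so the lower bound is attained. If $k$ is fixed and $n \to \infty$, then $w \to 0$ and $\rho \to 1$.

(b) By Theorem \ref{main}(ii) it suffices to show that $\min\{1,w\}(1+\chi^2) \le C(1+\Lambda)^2$. If $x \le 2\Lambda$, then $\chi \le 3\Lambda$. If $x > 2\Lambda$, then $w \le xe^{\Lambda-x} \le xe^{-x/2} \le 1$, and so $w(1+\chi^2) \le xe^{-x/2}(1+(1+x)^2) \le C$.

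(c) The two conditions are sufficient by (a) and (b). To see that they are necessary, take $n = k$. As $p$ runs through $(0,1)$, the number $w$ runs through $(0,\infty)$, so we can give $m = k/(1+w)$ any value in $(0,k)$. The corresponding $p$ satisfies $1/p = 1+we^\chi \le e^{2\chi}$, that is, $\Lambda \le 2k/m$.

Suppose that $\log(1/p_k) \ge \delta k$ for some $\delta > 0$ and infinitely many $k$. Fix a noninteger $m \ge 2/\delta$. For all large such $k$ we have $p \ge p_k$, and yet
\[
\rho^{1/k} \le \max_{j\in\Z}g(j)^{1/k} = \max_{j\ge1}\frac jm\,e^{1-j/m} < 1\,,
\]
where the last maximum does not depend on $k$.

Suppose instead that $\log(1/p_k) \ge \delta\sqrt k$ for infinitely many $k$, and take $m = \lceil2\sqrt k/\delta\rceil$. Along these $k$ we have $p \ge p_k$, $s \to s_0 = 2/\delta$ and $\sigma^2 = m(1-m/k) \to \infty$. Since $m$ is an integer and $\sqrt{1+w} \sim \sigma/s_0$, Theorem \ref{regimes}(b) and Poisson summation give
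\[
\rho\sqrt{1+w} \to \frac1{\sqrt{2\pi}\,s_0}\sum_{j\in\Z}e^{-j^2/(2s_0^2)} = \sum_{l\in\Z}e^{-2\pi^2s_0^2l^2} > 1\,. \qedhere
\]
\end{proof}

It remains to check that both error terms in Theorem \ref{main}(iii) have the right order. First fix $k$ and $p$ and let $n \to \infty$. Then $s \to \infty$, $w \to 0$ and $\rho \to 1$, so Lemma \ref{bump}(b) gives $\varepsilon \to -\log\gamma(0)$. This limit is asymptotic to $-1/(12k)$ for large $k$. Next fix an integer $m \ge 1$, take $n = 2m$ and $p = 1/(1+e^{k/m})$, and let $k \to \infty$. Then $Y$ follows $\mathrm{B}(2m,1/2)$, while $G \to 1$, $\rho \to \Prob(Y=m)$ and $V \to m/2$. Hence
\[
e^\varepsilon \to \binom{2m}{m}\frac{\sqrt{1+\pi m}}{4^m} = 1 + \Big(\frac1{2\pi}-\frac18\Big)\frac1m + O\Big(\frac1{m^2}\Big)\,,
\]
so for large $m$ the limiting error has exact order $1/V$.

\end{document}
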